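# A Short Convergence Proof of the Q Method for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite termination theorem of Alizadeh and Xia for the infeasible interior point Q method. The assumption is theirs: the smallest singular value of the Newton system stays away from zero along infinitely many iterations. The algorithm then stops, either because the residuals and the complementarity gap are at most the given tolerances, or because the eigenvalues exceed a given bound. One convex combination in the space of residuals replaces all the separate step size estimates.

**Key words.** Symmetric cone programming, Q method, infeasible interior point method, finite termination, convexity.

## 1 Introduction

The Q method was introduced for semidefinite programming by Alizadeh, Haeberly and Overton [1]. It keeps the primal and dual variables diagonal in a common basis, and applies Newton's method to the eigenvalues and to the basis. Alizadeh and Xia carried it over to second-order cones [10] and to all symmetric cones [2, 3]. Their main convergence result, [2, Theorem 3.1], concerns an infeasible interior point algorithm modeled on that of Kojima, Megiddo and Mizuno (KMM) [6]. It says that the algorithm stops after finitely many iterations if the Newton systems are uniformly nonsingular along a subsequence.

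The proof in [2] follows [6] and examines the step size conditions one at a time. It uses four families of test functions, two cases for each of the two residuals, a series estimate for the exponential map, and six auxiliary bounds. The result is a lower bound on the step size that is a minimum of seven terms.

In this paper we treat all the conditions at once. After a step of length $\alpha$, the vector of residuals and complementarity products is *exactly* a convex combination of its old value and a point within $O(\alpha)$ of the Newton target. The neighborhood is described by convex inequalities, some of them joined by "or". The target satisfies every one of them strictly, so whichever inequalities hold before a short step still hold after it. No case distinction is left. The proof uses no result of [2] or [6], no Peirce decomposition, and no bound on the dual multipliers. It gives no formula for the step size bound, and the theorem needs none.

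The outer argument, in which steps bounded below force the gap to zero, is that of [6] and [2]. Studying interior point methods in the range of the residual map is also an established idea; see Kojima, Noma and Yoshise [7] and Wang, Monteiro and Pang [9]. Related convergence results for nonlinear programs are in [4] and, on manifolds, in [8]. What we add is the observation that convexity in that range disposes of the whole step size analysis of [2]. Our numbering and comparisons refer to the report [2]; we have not compared the text of the journal versions [3, 10].

The paper has the following plan. In § 2 we recall the Newton system and describe its effect on the residuals. In § 3 we state the algorithm and prove the theorem. § 4 is a conclusion, and the Appendix lists the standard facts on Jordan algebras behind the notation.

### Notations

Superscripts count iterations and subscripts index entries. The entrywise product of two vectors is $\boldsymbol\lambda\circ\boldsymbol\omega$, and $\mathbf 1$ is the vector of ones.

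Let $V$ be a Euclidean Jordan algebra of rank $\nu$, with the trace inner product and cone of squares $Sq$. Fix a Jordan frame $\mathbf f_1,\dots,\mathbf f_\nu$ and put
$$D\boldsymbol\lambda\stackrel{\rm def}{=}\lambda_1\mathbf f_1+\dots+\lambda_\nu\mathbf f_\nu\qquad(\boldsymbol\lambda\in\mathbb R^\nu).$$
Let $K$ be the identity component of the automorphism group of $V$, and let $\mathfrak l$ be the subspace of its Lie algebra in which the frame is moved (see the Appendix). We use only that the elements of $K$ are orthogonal and that $e^S\in K$ for $S\in\mathfrak l$.

Product spaces carry the Euclidean product norm. All spaces are finite dimensional, so another choice of norms would only change the constant $d$ in Theorem 3.1.

## 2 The Symmetric Cone Programming

In this part, we set up the Newton system in §§ 2.1 and express a step as a convex combination in §§ 2.2.

### 2.1 The System on the Central Path

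Let $A$ be a linear map from $V$ to a Euclidean space $Y$, and let $\mathbf b\in Y$, $\mathbf c\in V$. The primal and dual programs are
$$\min\{\langle\mathbf c,\mathbf x\rangle: A\mathbf x=\mathbf b,\ \mathbf x\in Sq\},\qquad 
\max\{\langle\mathbf b,\mathbf y\rangle: A^*\mathbf y+\mathbf z=\mathbf c,\ \mathbf z\in Sq\}.$$
An iterate of the Q method is a point $\mathbf u=(\boldsymbol\lambda,\boldsymbol\omega,\mathbf y,Q)\in\mathbb R^\nu\times\mathbb R^\nu\times Y\times K$. It represents $\mathbf x=QD\boldsymbol\lambda$ and $\mathbf z=QD\boldsymbol\omega$. Define the residual map
$$\Phi(\mathbf u)\stackrel{\rm def}{=}(A\mathbf x-\mathbf b,\ A^*\mathbf y+\mathbf z-\mathbf c,\ \boldsymbol\lambda\circ\boldsymbol\omega)\in Y\times V\times\mathbb R^\nu .$$
For $\mu>0$, the central path equations are $\Phi(\mathbf u)=\mathbf t$, with *target* $\mathbf t=(\mathbf 0,\mathbf 0,\mu\mathbf 1)$. The search direction $\Delta=(\Delta\boldsymbol\lambda,\Delta\boldsymbol\omega,\Delta\mathbf y,S)$, with $S\in\mathfrak l$, is a solution of
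$$
\begin{aligned}
AQ(SD\boldsymbol\lambda+D\Delta\boldsymbol\lambda)&=\mathbf b-A\mathbf x,\\
Q^*A^*\Delta\mathbf y+SD\boldsymbol\omega+D\Delta\boldsymbol\omega&=Q^*(\mathbf c-\mathbf z-A^*\mathbf y),\\
\boldsymbol\omega\circ\Delta\boldsymbol\lambda+\boldsymbol\lambda\circ\Delta\boldsymbol\omega&=\mu\mathbf 1-\boldsymbol\lambda\circ\boldsymbol\omega .
\end{aligned}\tag{1}
$$
This is system (5) of [2]. Write its left-hand side as $F(\mathbf u)\Delta$. Since $Q$ is orthogonal, its right-hand side has norm $\|\mathbf t-\Phi(\mathbf u)\|$.

### 2.2 The Residuals along a Step

Given a solution $\Delta$ of (1), set
$$\mathbf u(\alpha)\stackrel{\rm def}{=}(\boldsymbol\lambda+\alpha\Delta\boldsymbol\lambda,\ \boldsymbol\omega+\alpha\Delta\boldsymbol\omega,\ \mathbf y+\alpha\Delta\mathbf y,\ Qe^{\alpha S}).$$
For $0<\alpha\le1$, *define* $\mathbf w(\alpha)$ by
$$\Phi(\mathbf u(\alpha))=(1-\alpha)\,\Phi(\mathbf u)+\alpha\,\mathbf w(\alpha).\tag{2}$$

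**Lemma 2.1** *We have $\|\mathbf w(\alpha)-\mathbf t\|\le C\alpha$ for $0<\alpha\le 1$, where $C$ depends only on $A$ and on an upper bound for $\|\boldsymbol\lambda\|$, $\|\boldsymbol\omega\|$ and $\|\Delta\|$.*

**Proof:** Let $\varphi(\alpha)=\Phi(\mathbf u(\alpha))$. The primal variable $\mathbf x(\alpha)=Qe^{\alpha S}D(\boldsymbol\lambda+\alpha\Delta\boldsymbol\lambda)$ satisfies
$$\mathbf x'(0)=Q(SD\boldsymbol\lambda+D\Delta\boldsymbol\lambda),\qquad 
\mathbf x''(\alpha)=Qe^{\alpha S}\big[S^2D(\boldsymbol\lambda+\alpha\Delta\boldsymbol\lambda)+2SD\Delta\boldsymbol\lambda\big],$$
and likewise for $\mathbf z(\alpha)$. So (1), with its second equation multiplied by $Q$, says that $\varphi'(0)=\mathbf t-\varphi(0)$. By (2) and Taylor's theorem,
$$\alpha\|\mathbf w(\alpha)-\mathbf t\|=\|\varphi(\alpha)-\varphi(0)-\alpha\varphi'(0)\|\le\tfrac12\alpha^2\max_{[0,1]}\|\varphi''\|.$$
Finally, $\varphi''=(A\mathbf x'',\mathbf z'',2\Delta\boldsymbol\lambda\circ\Delta\boldsymbol\omega)$ is bounded in terms of the stated quantities, because $Qe^{\alpha S}$ is orthogonal. ∎

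## 3 An Infeasible Interior Point Algorithm

We state the algorithm of [2] in §§ 3.1 and prove its finite termination in §§ 3.2. The remarks in §§ 3.3 concern its formulation and are not used in the proof.

### 3.1 The KMM Algorithm

Fix positive numbers $\epsilon_p,\epsilon_d,\epsilon_c,\gamma_p,\gamma_d,\Upsilon$, together with $0<\gamma_c<1$ and $0<\sigma_1<\sigma_2<\sigma_3<1$. For $\mathbf w=(\mathbf p,\mathbf q,\mathbf s)\in Y\times V\times\mathbb R^\nu$, put $\tau(\mathbf w)\stackrel{\rm def}{=}s_1+\dots+s_\nu$. Thus $\tau(\Phi(\mathbf u))=\boldsymbol\lambda^T\boldsymbol\omega$ is the complementarity gap. Consider the conditions
$$
\begin{aligned}
&s_j>0\quad\text{and}\quad s_j\ge\gamma_c\,\tau(\mathbf w)/\nu\qquad(j=1,\dots,\nu),\\
&\gamma_p\|\mathbf p\|\le\tau(\mathbf w)\quad\text{or}\quad\|\mathbf p\|\le\epsilon_p,\\
&\gamma_d\|\mathbf q\|\le\tau(\mathbf w)\quad\text{or}\quad\|\mathbf q\|\le\epsilon_d .
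\end{aligned}\tag{3}
$$
The neighborhood of [2] is
$$\mathcal N\stackrel{\rm def}{=}\{\mathbf u:\ \boldsymbol\lambda>0,\ \boldsymbol\omega>0,\ \Phi(\mathbf u)\text{ satisfies (3)}\}.$$
We abbreviate $g^k=\tau(\Phi(\mathbf u^k))$ and $F^k=F(\mathbf u^k)$.

**KMM Algorithm**

Start from any $\mathbf u^0\in\mathcal N$.

**Do until** (i) $\|A\mathbf x^k-\mathbf b\|\le\epsilon_p$, $\|A^*\mathbf y^k+\mathbf z^k-\mathbf c\|\le\epsilon_d$ and $g^k\le\epsilon_c$; or (ii) $\|(\boldsymbol\lambda^k,\boldsymbol\omega^k)\|_1>\Upsilon$.

1. Find a solution $\Delta^k$ of (1) at $\mathbf u^k$ for the target $\mathbf t^k=(\mathbf 0,\mathbf 0,\sigma_1g^k\mathbf 1/\nu)$.
2. Let $\hat\alpha^k$ be the supremum of the $\tilde\alpha\in[0,1]$ such that, for all $\alpha\in[0,\tilde\alpha]$,
$$\mathbf u^k(\alpha)\in\mathcal N,\qquad\tau(\Phi(\mathbf u^k(\alpha)))\le[1-\alpha(1-\sigma_2)]\,g^k.\tag{4}$$
3. Move $\boldsymbol\lambda,\boldsymbol\omega,\mathbf y,Q$ along $\Delta^k$, each with its own step size in $(0,1]$, to any point $\mathbf u^{k+1}$ with
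$$\mathbf u^{k+1}\in\mathcal N,\qquad g^{k+1}\le[1-\hat\alpha^k(1-\sigma_3)]\,g^k.\tag{5}$$
4. Increase $k$ by one.

**End**

Test (i) is the accuracy requirement stated in [2, § 3.1] and used in the proof there. The loop in [2] is printed with strict inequalities; Remark 3.2 shows that they must be read as above.

### 3.2 Convergence Results

Let $\mathcal O$ be the set of points at which *all* the inequalities in (3), including both alternatives of each "or", hold strictly. This set is open. Since $\gamma_c<1$, it contains $(\mathbf 0,\mathbf 0,\mu\mathbf 1)$ for every $\mu>0$. Let $\mathbf w^k(\alpha)$ be the point defined by (2) at iteration $k$.

**Lemma 3.1** *Let $0<\bar\alpha\le1$. If $\mathbf w^k(\alpha)\in\mathcal O$ and $\tau(\mathbf w^k(\alpha))\le\sigma_2g^k$ for all $\alpha\in(0,\bar\alpha]$, then $\hat\alpha^k\ge\bar\alpha$.*

**Proof:** Each single inequality in (3) defines a convex set. Those that hold at $\Phi(\mathbf u^k)$ also hold at $\mathbf w^k(\alpha)$, hence at the convex combination (2). So $\Phi(\mathbf u^k(\alpha))$ satisfies (3) for $\alpha\in[0,\bar\alpha]$. In particular, no product $\lambda_j(\alpha)\omega_j(\alpha)$ vanishes on this interval, so both factors stay positive by continuity. Thus $\mathbf u^k(\alpha)\in\mathcal N$. Applying the linear function $\tau$ to (2) gives the inequality in (4). ∎

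We can now prove [2, Theorem 3.1].

**Theorem 3.1** *The KMM algorithm stops after finitely many iterations under the following hypothesis, in the sense that no infinite run satisfies it: there is $d>0$ such that, for infinitely many $k$, $\|F^k\mathbf v\|\ge d$ for every unit vector $\mathbf v$.*

**Proof:** Take an infinite run, and suppose that the set $J$ of such indices $k$ is infinite. By (5), $g^k$ decreases to a limit $g\ge0$. By (3),
$$\|A\mathbf x^k-\mathbf b\|\le\max(\epsilon_p,\,g^k/\gamma_p),\qquad\|A^*\mathbf y^k+\mathbf z^k-\mathbf c\|\le\max(\epsilon_d,\,g^k/\gamma_d).\tag{6}$$
If $g$ were $0$, test (i) would eventually be passed. So $g>0$.

By (6) and $\|\boldsymbol\lambda^k\circ\boldsymbol\omega^k\|\le g^k\le g^0$, the right-hand sides of (1) are bounded. Hence $\Delta^k$ is bounded for $k\in J$. The vectors $\boldsymbol\lambda^k,\boldsymbol\omega^k$ are bounded because test (ii) is never passed. So Lemma 2.1 holds with one constant $C$ for all $k\in J$.

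The targets $\mathbf t^k$ converge to $\mathbf t^*=(\mathbf 0,\mathbf 0,\sigma_1g\mathbf 1/\nu)$. Since $g>0$ and $\sigma_1<\sigma_2$, this point lies in the open set
$$U=\{\mathbf w\in\mathcal O:\ \tau(\mathbf w)<\sigma_2g\}.$$
For $k\in J$ we have $\|\mathbf w^k(\alpha)-\mathbf t^*\|\le C\alpha+\|\mathbf t^k-\mathbf t^*\|$. So there is $\bar\alpha\in(0,1]$ such that $\mathbf w^k(\alpha)\in U$ for all $\alpha\in(0,\bar\alpha]$ and all large $k\in J$. As $g\le g^k$, Lemma 3.1 gives $\hat\alpha^k\ge\bar\alpha$ for these $k$. Letting $k\to\infty$ through $J$ in (5), we get
$$g\le[1-\bar\alpha(1-\sigma_3)]\,g,$$
which contradicts $g>0$. ∎

### 3.3 Step Sizes, Stopping Test and Neighborhood

**Remark 3.1** *Existence of the steps.* The hypothesis of the theorem presupposes that the iterates are defined. This can be arranged whenever $F^0$ is invertible.

Indeed, suppose $F^k$ is invertible. The target $\mathbf t^k$ lies in the open set $\{\mathbf w\in\mathcal O:\tau(\mathbf w)<\sigma_2g^k\}$, so Lemmas 2.1 and 3.1 give $\hat\alpha^k>0$. By (4), the point $\mathbf u^{k+1}=\mathbf u^k(\alpha)$ satisfies (5) for every $\alpha$ in the nonempty interval
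$$\frac{1-\sigma_3}{1-\sigma_2}\,\hat\alpha^k<\alpha<\hat\alpha^k .$$
The function $\det F(\mathbf u^k(\alpha))$ is analytic on $\mathbb R$ and nonzero at $0$. So all but finitely many of these $\alpha$ make $F^{k+1}$ invertible. Excluding finitely many more keeps distinct eigenvalues distinct, which preserves regularity in the sense of [2].

In [2], regularity is preserved by shortening the step, at the cost of replacing $\hat\alpha^k$ by $\hat\alpha^k/2$ in (5). This is (5) with $(1+\sigma_3)/2$ in place of $\sigma_3$, so Theorem 3.1 covers it.

**Remark 3.2** *The stopping test.* The proof uses test (i) only to exclude $g=0$. So if (i) is printed with strict inequalities, an infinite run satisfying the hypothesis still has $g^k\to0$. By (6), all its late iterates meet the accuracy requirement (i).

Nothing stronger is true, because a residual can stay equal to its tolerance. Take $V=Y=\mathbb R$, $A=b=1$, $c=0$, $\Upsilon\ge2$, and
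$$\lambda^k=1,\qquad\omega^k=(\sigma_1)^k,\qquad y^k=-\omega^k-\epsilon_d .$$
Here $Q=1$ and $S=0$, and (1) gives $\Delta\lambda=0$, $\Delta\omega=-(1-\sigma_1)\omega^k$, $\Delta y=\epsilon_d-\Delta\omega$. The step size $-\Delta\omega/\Delta y\in(0,1)$ for $y$, with unit steps for the other variables, produces the next iterate and satisfies (5). The maps $F^k$ converge to an invertible map, but the dual residual always has norm exactly $\epsilon_d$.

**Remark 3.3** *The smaller neighborhood.* The variant in [2, § 3.3] adds to (3) the inequalities $\|\mathbf p\|\le\zeta_p$ and $\|\mathbf q\|\le\zeta_d$, where $\zeta_p\ge\epsilon_p$ and $\zeta_d\ge\epsilon_d$. They define convex sets and hold on $\mathcal O$. So Lemma 3.1 and Theorem 3.1 apply to this variant with the same proofs.

## 4 Conclusion

If the Newton systems are uniformly nonsingular along a subsequence, finite termination of the interior point Q method follows from two facts. A short step moves the residuals toward a point near the target, and the target lies strictly inside every convex constraint of the neighborhood. The Jordan algebra enters only through the orthogonality of $Q$. As in [2], the nonsingularity is assumed, and termination may occur through the bound $\Upsilon$.

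## A Appendix

### A.1 Basics of Jordan Algebra

The following facts are from [5, Chapters II–IV and VI].

A Jordan frame is a family of primitive idempotents $\mathbf f_1,\dots,\mathbf f_\nu$ with $\mathbf f_i\mathbf f_j=\mathbf 0$ for $i\ne j$, whose sum is the identity. It is orthonormal for $\langle\mathbf x,\mathbf z\rangle=\operatorname{tr}(\mathbf x\mathbf z)$. Automorphisms of $V$ preserve the product and the trace, so they are orthogonal. Every element of $V$ has the form $QD\boldsymbol\lambda$ with $Q\in K$, and it lies in $Sq$ exactly when $\boldsymbol\lambda\ge0$.

Let $L(\mathbf x)$ be multiplication by $\mathbf x$. The space $\mathfrak l$ is spanned by the commutators $[L(\mathbf f_i),L(\xi)]$, where $i<j$ and $\mathbf f_i\xi=\mathbf f_j\xi=\xi/2$. These commutators are derivations of $V$, so $e^S\in K$ for all $S\in\mathfrak l$.
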